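\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newtheorem{assumption}{{\sc Assumption}}
\newtheorem{theorem}{{\sc Theorem}}
\newtheorem{lemma}{Lemma}
\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\ATE}{\mathrm{ATE}}
\newcommand{\En}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\expit}{expit}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\Res}{Res}

\title{Optimal Polynomial-Time Rates for Double Robust Learning of Single-Neuron Representations, Assuming Hardness of Noisy Parities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The error of a double-robust estimator of the average treatment effect is bounded by the product of two learning errors. Adversarial balancing can do better, but it optimizes over the whole model class. We determine how much of this gain survives in polynomial time, in the simplest model with a learned representation. Each outcome regression and the logit of the propensity score is one neuron, with a known activation, a norm constraint and a bounded pre-activation. Outcomes are bounded, overlap is strict, and the covariates have an arbitrary distribution on a unit ball of polynomial dimension. Let $\varepsilon_f,\varepsilon_e$ be the rates at which the neurons can be learned. For a monotone activation of smoothness $s\in[1,2]$, with slope bounded below if $s>1$, we give a polynomial-time estimator with error $N^{-1/2}+(\varepsilon_f\varepsilon_e)^s$, up to an arbitrarily small power of $N$. If learning parity with noise is hard, no polynomial-time estimator has a better exponent for an explicit activation of each smoothness, which is the ReLU when $s=1$. For these activations, with unit norms, dimension at least $\sqrt N$ and only one model correct, the optimal polynomial-time rate is then $N^{-s/4}$, whereas unlimited computation attains $N^{-1/2}$.
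\end{abstract}

\section{INTRODUCTION}

Treatment effects estimated from observational data must be adjusted for confounding. With many covariates, the adjustment usually combines a fitted outcome model with a fitted propensity score. If the two are learned with errors $\varepsilon_f$ and $\varepsilon_e$, the double-robust (DR) estimator of the average treatment effect (ATE) has error of order $N^{-1/2}+\varepsilon_f\varepsilon_e$ \citep{rrz94,dml18}.

\citet{zeng20} brought this idea to representation learning. They train a ReLU network by stochastic gradients and apply entropy balancing to its last layer. Their aim is a method that is both scalable and reliable when either of the two models is linear in the representation. For a fixed representation of fixed dimension, entropy balancing has both properties \citep{hain12,zp17}. A learned representation, however, has an estimation error of its own, which balancing the fitted features need not remove.

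In principle this error can be removed by balancing every function that the network could have represented. \citet{gu26a} and \citet{gu26b} show that adversarial procedures of this kind improve on the product rate for general model classes. They require a non-convex maximization over the class. This leaves open whether the two aims of \citet{zeng20} are compatible: how much double robustness can an efficient algorithm provide when the representation is learned?

We answer this question for single-neuron representations with a known activation, under the boundedness and overlap conditions of Section~\ref{sec:setup}. The answer is governed by the smoothness $s\in[1,2]$ of the activation. All rates below are up to arbitrarily small powers of $N$. (i) We construct a polynomial-time DR estimator with error $N^{-1/2}+(\varepsilon_f\varepsilon_e)^s$, for monotone activations whose slope is bounded below when $s>1$. (ii) Assuming that learning parity with noise (LPN) is hard, we prove that this rate is optimal among all polynomial-time estimators, in polynomial dimension and for an explicit activation of each smoothness. For the ReLU, the ordinary DR estimator is therefore optimal in polynomial time. (iii) We show that the obstacle is computational. For $s<2$ and sufficiently unequal learning rates, unrestricted estimators are polynomially more accurate. This holds even though both neurons can be learned at their minimax rates in polynomial time.

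\section{BACKGROUND}

\subsection{Setup and Assumptions}\label{sec:setup}

We observe $N$ independent copies of $(X,T,Y)$, where $X\in\mathbb R^p$, $T\in\{0,1\}$ and $Y=Y(T)$. Write $f_t(x)=E\{Y(t)\mid X=x\}$, $e(x)=P(T=1\mid X=x)$ and $\tau_{\ATE}=E\{Y(1)-Y(0)\}$. Throughout, $p\le N^2$.

\begin{assumption}[Ignorability]\label{a1}
$\{Y(1),Y(0)\}\ind T\mid X$.
\end{assumption}

\begin{assumption}[Overlap and boundedness]\label{a2}
Almost surely $\|X\|_2\le1$, $|Y(t)|\le1$ and $e_0\le e(X)\le1-e_0$, for a fixed $e_0\in(0,1/4]$.
\end{assumption}

An activation $\sigma:[-1,1]\to\mathbb R$ is \emph{$1$-regular} if it is nondecreasing and $1$-Lipschitz, with $|\sigma(0)|<1$. For $s\in(1,2]$ it is \emph{$s$-regular} if, in addition, $\sigma'\ge\kappa>0$ and $\sigma'$ is H\"older continuous of order $s-1$. The softplus, sigmoid, hyperbolic tangent and identity are $2$-regular. Our computational lower bounds concern the $s$-regular activations
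\[
\sigma_1(t)=t_+\quad\text{(ReLU)},\qquad \sigma_s(t)=(t+t_+^s)/3\quad(1<s\le2).
\]
Fix $\alpha,\beta\in[0,1/2]$ and let $A=N^\alpha$, $B=N^\beta$. Among the distributions satisfying Assumptions~\ref{a1} and~\ref{a2}, the outcome and propensity models are
\begin{align*}
\cO(A):&\quad f_t(X)=\sigma(\ip{w_t}{X}),\quad \|w_t\|_2\le A,\quad |\ip{w_t}{X}|\le1,\quad t=0,1;\\
\cP(B):&\quad \logit e(X)=\sigma(\ip{v}{X}),\quad \|v\|_2\le B,\quad |\ip{v}{X}|\le1.
\end{align*}
The weight vectors and the law of $X$ are unknown, while $\sigma,A,B,e_0$ are known. The \emph{risk} of $\hat\tau$ on a model is the supremum of $E|\hat\tau-\tau_{\ATE}|$ over that model. Put
\[
\varepsilon_f=(A^2/N)^{1/4},\qquad \varepsilon_e=(B^2/N)^{1/4}.
\]
One pass of stochastic gradient descent learns $f_t$ and $e$ in $L_2$ at these rates (Lemma~\ref{lem:learn}(a)). For $\sigma_s$ they are the minimax rates. To see this, apply Assouad's lemma with $X$ uniform on $M=\lceil A\sqrt N\rceil$ coordinate vectors and weights in $\{0,c\sqrt{M/N}\}$, and likewise for $B$. Thus prediction of individual treatment effects presents no computational difficulty in this model.

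In lower bounds, a \emph{polynomial-time estimator} is any family of randomized circuits of size $N^{O(1)}$. The next assumption is used only in Theorem~\ref{thm:lower}.

\begin{assumption}[LPN]\label{a3}
There is $\rho\in(0,1)$ with the following property. Let $S,a_1,a_2,\ldots$ be independent and uniform on $\{0,1\}^d$, and let $\xi_i$ be independent signs with mean $\rho$. Given polynomially many pairs $(a_i,(-1)^{\ip{a_i}{S}}\xi_i)$, every polynomial-size circuit family has advantage $d^{-\omega(1)}$ in distinguishing them from pairs with independent uniform labels.
\end{assumption}

This is the standard constant-noise assumption of \citet{bfkl93}, in its decision form.

\subsection{Related Work}

\textbf{Optimality of double robustness}\quad
\citet{bkw23} and \citet{js25} prove that first-order estimators are optimal when only the accuracy of two black-box fits is known. Their alternatives need not belong to a learnable class. When the class is available, balancing over it does better \citep{hw21,ws20,gu26a,gu26b}; in our model it gives $\min(\varepsilon_f,\varepsilon_e)^2$. The two component estimators in Theorem~\ref{thm:stat}(a) are adapted from these papers. Our lower bound allows the estimator to know the class completely and restricts only its running time.

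\textbf{Higher-order corrections}\quad
Projecting both nuisance errors on a working space leaves the product of their residuals \citep{robins08,lmnr17,cs26}. Derivative-weighted covariates also appear in the balancing equations of \citet{tan20} and \citet{npi20}. We use both ideas. Two further steps are needed for arbitrary covariate distributions: a fit that is accurate in $L_{2s}$, and a correction that does not require projections to be stable in the supremum norm. Our tools for these steps are soft thresholding \citep{dj94} and averaged gradient descent with a constant step \citep{bm13}.

\textbf{Computational lower bounds}\quad
A correctly specified monotone neuron is efficiently learnable \citep{kkks11}. Fitting a ReLU to arbitrary labels is hard under noisy-parity assumptions, because a ReLU correlates with a parity \citep{gkk19}. We use this connection, but our labels must follow the neuron exactly. We obtain such labels by combining a cryptographic hybrid argument with moment matching, a device from functional estimation \citep{lns99,zbhk24}.

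\section{DOUBLE ROBUST LEARNING IN POLYNOMIAL TIME}

\subsection{Proposal: Correcting Along the Tangent Representation}

We describe the estimator of $\mu=EY(1)$. For $EY(0)$, replace $T$ by $1-T$ and the function $\pi$ below by $1+\exp\{\sigma(\cdot)\}$.

Let $\hat h,\hat g$ be estimates of the pre-activations $\ip{w_1}{x},\ip{v}{x}$, with values in $[-1,1]$. Put $\pi(t)=1+\exp\{-\sigma(t)\}$, $\hat f=\sigma(\hat h)$ and $1/\hat e=\pi(\hat g)$. To first order, the errors in $\hat f$ and $1/\hat e$ are both linear in the \emph{tangent representation}
\begin{equation}\label{eq:tangent}
\Phi(x)=c_0\big(\sigma'(\hat h)x,\ \sigma'(\hat h)\hat h,\ \pi'(\hat g)x,\ \pi'(\hat g)\hat g\big).
\end{equation}
The constant $c_0$ is chosen so that $\|\Phi\|_2^2\le1/2$. For $s=1$ we set $\Phi=0$. On a fresh sample of size $n$, start from $\theta_1=0$ and compute
\begin{equation}\label{eq:sgd}
\theta_{i+1}=\theta_i+T_i\Phi(X_i)\{Y_i-\hat f(X_i)-\ip{\theta_i}{\Phi(X_i)}\},\qquad
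\tilde f=\hat f+\frac1n\sum_{i=1}^n\ip{\theta_i}{\Phi}.
\end{equation}
On another fresh sample, return
\begin{equation}\label{eq:aipw}
\hat\mu=\frac1n\sum_i\Big[\tilde f(X_i)+\frac{T_i\{Y_i-\tilde f(X_i)\}}{\hat e(X_i)}\Big].
\end{equation}
We will show that the bias of \eqref{eq:aipw} is controlled by the product of the two Taylor remainders.

\subsection{Practical Implementation}\label{sec:impl}

A Taylor remainder has size $|\hat h(x)-\ip{w_1}{x}|^s$. An $L_2$ guarantee for $\hat h$ is therefore insufficient: if the error is of order one on a small set, taking its $s$th power gains nothing. We need the rate $\varepsilon_f$ in $L_{2s}$.

Consider $n$ observations of a regression $E(Z\mid X)=\varrho(\ip{w}{X})$ with an $s$-regular link $\varrho$, where $s>1$. Extend $\varrho$ outside $[-1,1]$ by its tangent lines. Fix a small $\delta>0$ and put $\lambda=n^{\delta-1}$. Split the data into $\lceil\log^2n\rceil$ folds of size $n'$, with empirical means $\En_k$. Starting from $h_0=0$, compute
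\begin{equation}\label{eq:newton}
\begin{gathered}
M_k=\En_k[XX^\top]+\lambda I,\qquad
\hat w_k=M_k^{-1}\En_k\Big[X\Big\{h_k(X)+\frac{Z-\varrho(h_k(X))}{\varrho'(h_k(X))}\Big\}\Big],\\
h_{k+1}(x)=(1-\kappa)h_k(x)+\kappa\sum_j\soft\big(\ip{\Pi_j\hat w_k}{x},t_j\big).
\end{gathered}
\end{equation}
Here $\kappa$ is the lower bound on $\varrho'$, $\soft(z,t)=\operatorname{sign}(z)(|z|-t)_+$, and $\Pi_j$ projects on the eigenspaces of $M_k$ with eigenvalues in $[\lambda_j,2\lambda_j)$. We take $\lambda_j=2^j\lambda$ and $t_j=(\log n)/\sqrt{n'\lambda_j}$. There are $O(\log n)$ bands. The output is the last iterate, clipped to $[-1,1]$. Note that \eqref{eq:newton} thresholds predictions rather than coefficients.

For $s=1$, extend $\varrho$ by constants. Run $w^{i+1}=w^i+\gamma X_i\{Z_i-\varrho(\ip{w^i}{X_i})\}$ from $w^1=0$, where $\gamma$ is the norm bound divided by $\sqrt n$. Output the clipped pre-activation of a uniformly chosen iterate.

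\begin{algorithm}[ht]
\caption{Double Robust Estimation with a Tangent Representation}\label{alg}
\begin{algorithmic}
\STATE Split the data into three parts of size $n=\lfloor N/3\rfloor$.
\STATE On part 1, fit $\hat g$ to $(X,T)$ with link $\expit\circ\,\sigma$.
\STATE On part 1, fit $\hat h$ to $(TX,\ TY+(1-T)\sigma(0))$ with link $\sigma$.
\STATE On part 2, form $\Phi$ by \eqref{eq:tangent} and $\tilde f$ by \eqref{eq:sgd}.
\STATE On part 3, compute \eqref{eq:aipw}.
\STATE Repeat for the control arm and output the difference $\hat\tau$.
\end{algorithmic}
\end{algorithm}

The algorithm uses $O(\log^2N)$ ridge regressions and eigendecompositions, so it runs in polynomial time. Finite precision suffices, since the proof changes only in its constants if the $\Pi_j$ come from a symmetric matrix within $\lambda/10$ of $M_k$.

\subsection{Theoretical Properties}

The proofs are in the Supplementary Materials. Constants may depend on $\sigma,s,e_0,\delta$. The first theorem gives the accuracy of the algorithm.

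\begin{theorem}[Product Rate to the Power $s$]\label{thm:upper}
Let $\sigma$ be $s$-regular, $s\in[1,2]$, and let $\delta\in(0,1)$. Under Assumptions~\ref{a1} and~\ref{a2}, Algorithm~\ref{alg} satisfies
\[
E|\hat\tau-\tau_{\ATE}|\le CN^{-1/2}+CN^\delta\times
\begin{cases}
(\varepsilon_f\varepsilon_e)^s&\text{on }\cO(A)\cap\cP(B),\\
\varepsilon_f^s&\text{on }\cO(A),\\
\varepsilon_e^s&\text{on }\cP(B).
\end{cases}
\]
\end{theorem}

The algorithm need not know which model holds. If both hold with $\varepsilon_f=\varepsilon_e=\varepsilon$, the DR and adversarial bounds are both $\varepsilon^2$, while Theorem~\ref{thm:upper} gives $\varepsilon^{2s}$. For a $2$-regular activation, learning rates of $N^{-1/8}$ then suffice for a nearly parametric error. The second theorem shows that the power $s$ cannot be improved efficiently.

\begin{theorem}[Computational Optimality]\label{thm:lower}
Suppose Assumption~\ref{a3} holds. Let $\sigma=\sigma_s$, $s\in[1,2]$, and $\delta>0$. Every polynomial-time estimator satisfies the following for all large $N$.
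\begin{enumerate}
\item[(a)] If $p=N^2$, its risk on $\cO(A)\cap\cP(B)$ is at least $N^{-\delta}\{N^{-1/2}+(\varepsilon_f\varepsilon_e)^s\}$.
\item[(b)] If $p\ge N^\gamma$ for a fixed $\gamma\in(0,1/2]$, its risk on each of $\cO(1)$ and $\cP(1)$ is at least $N^{-s(1-\gamma)/2-\delta}$.
\end{enumerate}
\end{theorem}

For the ReLU, part (b) excludes the rate $N^{-1/2}$ as soon as the dimension is any fixed power of $N$. If $p\ge\sqrt N$, no efficient correction improves, on $\cO(1)$, the exponent obtained by simply averaging the predicted individual effects. Lower bounds persist when the model is enlarged. They therefore apply to any class of ReLU networks containing these neurons, and to the method of \citet{zeng20} run for polynomially many steps.

The third theorem removes the restriction on computation and needs no hardness assumption.

\begin{theorem}[Unrestricted Computation]\label{thm:stat}
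\leavevmode
\begin{enumerate}
\item[(a)] Let $\sigma$ be $1$-regular. Some estimator has risk at most $C\min(\varepsilon_f,\varepsilon_e)^2$ on $\cO(A)\cap\cP(B)$. Some estimator has risk at most $CN^{-1/2}$ on $\cO(1)\cup\cP(1)$.
\item[(b)] Let $p=N^2$, $\delta>0$ and $N$ be large. The risk of every estimator on $\cO(A)\cap\cP(B)$ is at least $N^{-\delta}\{N^{-1/2}+\min(\varepsilon_f,\varepsilon_e)^{2s}\}$ if $\sigma=\sigma_s$ with $s<2$. It is at least $N^{-\delta}\{N^{-1/2}+(\varepsilon_f\varepsilon_e)^2\}$ if $\sigma$ is any $2$-regular activation.
\end{enumerate}
\end{theorem}

Table~\ref{tab} collects the consequences. For $2$-regular activations, Algorithm~\ref{alg} has the optimal exponent among all estimators. For $\sigma_s$ with $s<2$, root-$N$ double robustness is possible but, under LPN, not in polynomial time.

\begin{table}[ht]
\centering
\caption{Optimal rates for $p=N^2$, up to arbitrarily small powers of $N$. For $s<2$, the lower bounds in the polynomial-time column assume LPN.}\label{tab}
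\begin{tabular}{llll}
\toprule
Model&Activation&Polynomial time&Unrestricted\\
\midrule
$\cO(A)\cap\cP(B)$&ReLU&$\varepsilon_f\varepsilon_e$&$\min(\varepsilon_f,\varepsilon_e)^2$\\
$\cO(A)\cap\cP(B)$&$\sigma_s$, $1<s<2$&$N^{-1/2}+(\varepsilon_f\varepsilon_e)^s$&at most $\min(\varepsilon_f,\varepsilon_e)^2$\\
$\cO(A)\cap\cP(B)$&$2$-regular&$N^{-1/2}+(\varepsilon_f\varepsilon_e)^2$&$N^{-1/2}+(\varepsilon_f\varepsilon_e)^2$\\
$\cO(1)\cup\cP(1)$&$\sigma_s$, $1\le s\le2$&$N^{-s/4}$&$N^{-1/2}$\\
\bottomrule
\end{tabular}
\end{table}

\section{CONCLUSIONS}

For single neurons with activation $\sigma_s$ in high dimension, and under LPN, the optimal polynomial-time bias is the product of the learning rates raised to the power $s$. The smoothness of the activation thus determines how much bias can be removed efficiently, although it has no effect on the prediction rate.

Three questions remain. Our lower bounds are worst-case over the covariate distribution, and regular distributions may permit faster algorithms. Our upper bound does not cover wide or deep networks. Finally, we have not determined the unrestricted minimax rate on $\cO(A)\cap\cP(B)$ for general $A\ne B$ when $1<s<2$.

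\begin{thebibliography}{99}\small
\bibitem[Bach and Moulines(2013)]{bm13} F. Bach and E. Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. \emph{NeurIPS}, 2013.
\bibitem[Balakrishnan et~al.(2023)]{bkw23} S. Balakrishnan, E. Kennedy and L. Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116, 2023.
\bibitem[Blum et~al.(1993)]{bfkl93} A. Blum, M. Furst, M. Kearns and R. Lipton. Cryptographic primitives based on hard learning problems. \emph{CRYPTO}, 1993.
\bibitem[Chernozhukov et~al.(2018)]{dml18} V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins. Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal}, 2018.
\bibitem[Chernozhukov and Shi(2026)]{cs26} V. Chernozhukov and C. Shi. Pragmatic deeply debiased ML. arXiv:2611.33069, 2026.
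\bibitem[Donoho and Johnstone(1994)]{dj94} D. Donoho and I. Johnstone. Ideal spatial adaptation by wavelet shrinkage. \emph{Biometrika}, 1994.
\bibitem[Goel et~al.(2019)]{gkk19} S. Goel, S. Karmalkar and A. Klivans. Time/accuracy tradeoffs for learning a ReLU with respect to Gaussian marginals. \emph{NeurIPS}, 2019.
\bibitem[Gu(2026)]{gu26b} Y. Gu. Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541, 2026.
\bibitem[Gu et~al.(2026)]{gu26a} Y. Gu, Q. Yin, T. Cai and J. Fan. Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368, 2026.
\bibitem[Hainmueller(2012)]{hain12} J. Hainmueller. Entropy balancing for causal effects. \emph{Political Analysis}, 2012.
\bibitem[Hirshberg and Wager(2021)]{hw21} D. Hirshberg and S. Wager. Augmented minimax linear estimation. \emph{Annals of Statistics}, 2021.
\bibitem[Jin and Syrgkanis(2025)]{js25} J. Jin and V. Syrgkanis. Structure-agnostic optimality of doubly robust learning for treatment effect estimation. \emph{COLT}, 2025.
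\bibitem[Kakade et~al.(2011)]{kkks11} S. Kakade, A. Kalai, V. Kanade and O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. \emph{NeurIPS}, 2011.
\bibitem[Lepski et~al.(1999)]{lns99} O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 1999.
\bibitem[Liu et~al.(2017)]{lmnr17} L. Liu, R. Mukherjee, W. Newey and J. Robins. Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577, 2017.
\bibitem[Ning et~al.(2020)]{npi20} Y. Ning, S. Peng and K. Imai. Robust estimation of causal effects via a high-dimensional covariate balancing propensity score. \emph{Biometrika}, 2020.
\bibitem[Robins et~al.(2008)]{robins08} J. Robins, L. Li, E. Tchetgen Tchetgen and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections}, 2008.
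\bibitem[Robins et~al.(1994)]{rrz94} J. Robins, A. Rotnitzky and L. Zhao. Estimation of regression coefficients when some regressors are not always observed. \emph{JASA}, 1994.
\bibitem[Tan(2020)]{tan20} Z. Tan. Model-assisted inference for treatment effects using regularized calibrated estimation with high-dimensional data. \emph{Annals of Statistics}, 2020.
\bibitem[Tropp(2012)]{tropp12} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 2012.
\bibitem[Wang and Shah(2020)]{ws20} Y. Wang and R. Shah. Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders. arXiv:2011.08661, 2020.
\bibitem[Zeng et~al.(2020)]{zeng20} S. Zeng, S. Assaad, C. Tao, S. Datta, L. Carin and F. Li. Double robust representation learning for counterfactual prediction. arXiv:2010.07866, 2020.
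\bibitem[Zeng et~al.(2024)]{zbhk24} Z. Zeng, S. Balakrishnan, Y. Han and E. Kennedy. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118, 2024.
\bibitem[Zhao and Percival(2017)]{zp17} Q. Zhao and D. Percival. Entropy balancing is doubly robust. \emph{Journal of Causal Inference}, 2017.
\end{thebibliography}

\newpage
\appendix
\begin{center}\Large\bf Supplementary Materials\end{center}

\section{THEOREM PROOFS}

We take $N$ large throughout. For a positive definite $M$, write $\|v\|_M^2=v^\top Mv$.

\subsection{Proof of Theorem~\ref{thm:upper}}

The first lemma analyzes the fits of Section~\ref{sec:impl}. Part (a) is the argument of \citet{kkks11}.

\begin{lemma}\label{lem:learn}
Suppose $\|X\|_2\le1$, $|Z|\le1$ and $E(Z\mid X)=\varrho(h^*(X))$, where $h^*(X)=\ip{w}{X}\in[-1,1]$ and $\|w\|_2\le A$. Let $n\asymp N$.
\begin{enumerate}
\item[(a)] If $\varrho$ is $1$-regular, the gradient fit satisfies $E\{\varrho(\hat h(X))-\varrho(h^*(X))\}^2\le CA/\sqrt n$.
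\item[(b)] If $\varrho$ is $s$-regular with $s>1$, the fit \eqref{eq:newton} satisfies $E|\hat h(X)-h^*(X)|^{2s}\le Cn^\delta(A^2/n)^{s/2}$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof:}\quad (a) Since $\varrho$ is monotone, bounded and $1$-Lipschitz,
\[
E\|w^{i+1}-w\|_2^2\le E\|w^i-w\|_2^2-2\gamma E\{\varrho(\ip{w^i}{X})-\varrho(h^*(X))\}^2+C\gamma^2.
\]
Sum over $i$ and take $\gamma=A/\sqrt n$.

(b) Let $M=E[XX^\top]+\lambda I$. As $\|M^{-1/2}X\|_2^2\le1/\lambda$, the matrix Bernstein inequality \citep{tropp12} gives
\[
P\big(\|M^{-1/2}M_kM^{-1/2}-I\|>\iota\big)\le2p\exp(-cn'\lambda\iota^2),\qquad0<\iota\le1.
\]
With $\iota=1/\log n$ this is $n^{-\omega(1)}$. The output is bounded, so we may condition on the complementary events for all $k$. The folds remain independent and the law of the responses given the covariates is unchanged. The expectation of a nonnegative function of one fold grows by at most a factor of $2$.

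\emph{Decomposition.} Define $\bar w_k$ as $\hat w_k$, with $Z$ replaced by $\varrho(h^*(X))$. Put
\[
u_k'(x)=\sum_j\soft(\ip{\Pi_j\hat w_k}{x},t_j)-\ip{\bar w_k}{x}.
\]
Then $h_k(x)-h^*(x)=\ip{v_k}{x}+u_k(x)$, where $v_0=-w$, $u_0=0$ and
\[
v_{k+1}=(1-\kappa)v_k+\kappa(\bar w_k-w),\qquad u_{k+1}=(1-\kappa)u_k+\kappa u_k'.
\]
We track the four quantities
\[
V_k^2=E\|v_k\|_M^2,\quad V_k'^2=E\|\bar w_k-w\|_{M_k}^2,\quad U_k^2=E|u_k(X)|^{2s},\quad U_k'^2=E|u_k'(X)|^{2s},
\]
where $X$ is a new draw.

\emph{The linear part.} Split $\varrho(h_k)-\varrho(h^*)$ at the point $h_k-u_k$. Apply Taylor's formula to the increment of length $u_k$ and the mean value theorem to the other. This gives
\[
h_k+\frac{\varrho(h^*)-\varrho(h_k)}{\varrho'(h_k)}=h^*+\{1-c_k(x)\}\ip{v_k}{x}+r_k(x),
\]
with $c_k\in[\kappa,1/\kappa]$ and $|r_k|\le C|u_k|^s$. Hence
\begin{align*}
M_k(\bar w_k-w)&=\En_k[(1-c_k)XX^\top]v_k+\En_k[Xr_k]-\lambda w,\\
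M_kv_{k+1}&=\big\{\En_k[(1-\kappa c_k)XX^\top]+(1-\kappa)\lambda I\big\}v_k+\kappa\En_k[Xr_k]-\kappa\lambda w.
\end{align*}
The matrix in braces lies between $0$ and $(1-\kappa^2)M_k$. Also $\|\En_k[Xr_k]\|_{M_k^{-1}}^2\le\En_k[r_k^2]$ and $\|\lambda w\|_{M_k^{-1}}\le\sqrt\lambda A$. Let $\epsilon=n^{\delta/2}(A^2/n)^{s/4}$. Since $s\le2$ and $A^2\le N$, we have $\sqrt\lambda A\le C\epsilon$. Fold $k$ is independent of $u_k$, so
\begin{equation}\label{eq:V}
V_{k+1}\le(1-\kappa^2/2)V_k+C_1U_k+C\epsilon,\qquad V_k'\le C(V_k+U_k+\epsilon).
\end{equation}

\emph{The thresholded part.} Fix $x$ in the unit ball, and condition on the earlier folds and the covariates of fold $k$. The variable $\nu_j=\ip{\Pi_j(\hat w_k-\bar w_k)}{x}$ is a weighted sum of independent bounded centered variables. Its squared weights sum to at most $Cx^\top\Pi_jM_k^{-1}\Pi_jx/n'\le C/(n'\lambda_j)$. By Hoeffding's inequality, $E(|\nu_j|-t_j)_+^{2s}=n^{-\omega(1)}$. For all real $z,\nu$,
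\[
|\soft(z+\nu,t)-z|\le\min(|z|,2t)+(|\nu|-t)_+.
\]
Apply this with $z=\ip{\Pi_jw}{X}+\ip{\Pi_j(\bar w_k-w)}{X}$. Averaging over $X$ only, the two summands satisfy
\begin{align*}
E_X\min(|\ip{\Pi_jw}{X}|,2t_j)^4&\le4t_j^2\|\Pi_jw\|_M^2\le Ct_j^2\lambda_jA^2=CA^2(\log n)^2/n',\\
E_X\min(|\ip{\Pi_j(\bar w_k-w)}{X}|,2t_j)^{2s}&\le Ct_j^{2s-2}\|\bar w_k-w\|_{M_k}^2.
\end{align*}
Use Jensen's inequality on the first line, as $2s\le4$, and sum over the bands. Then
\[
U_k'\le(\log n)^C\big\{(A^2/n)^{s/4}+n^{-\delta(s-1)/2}V_k'\big\}\le\epsilon+o(1)V_k'.
\]
By convexity $U_{k+1}\le(1-\kappa)U_k+\kappa U_k'$. Together with \eqref{eq:V}, this gives
\[
U_{k+1}\le(1-\kappa/2)U_k+o(1)V_k+C\epsilon.
\]

\emph{Conclusion.} The sum $W_k=V_k+(4C_1/\kappa)U_k$ obeys $W_{k+1}\le(1-\kappa^2/4)W_k+C\epsilon$, and $W_0\le Cn^{\delta/2}$. After $\lceil\log^2n\rceil$ rounds, $W_k\le C\epsilon$. Clipping gives $|\hat h-h^*|^s\le C(|\ip{v_k}{X}|+|u_k|^s)$, which proves (b).\hfill$\square$

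\medskip
The second lemma analyzes the correction for an arbitrary representation. For functions of $x$, write $(q,q')=E[Tq(X)q'(X)]$, $\|q\|^2=(q,q)$ and
\[
\Res(q)^2=\inf_\theta\big\{\|q-\ip{\theta}{\Phi}\|^2+\|\theta\|_2^2/n\big\}.
\]

\begin{lemma}\label{lem:correct}
Let $\hat f,1/\hat e$ be fixed bounded functions and let $\Phi$ be fixed with $\|\Phi\|_2^2\le1/2$. Put $a=1/\hat e-1/e$ and $b=f_1-\hat f$. Under Assumptions~\ref{a1} and~\ref{a2}, the estimator \eqref{eq:sgd}--\eqref{eq:aipw} satisfies
\[
E|\hat\mu-\mu|\le Cn^{-1/2}+6\Res(a)\Res(b).
\]
\end{lemma}

\noindent\textbf{Proof:}\quad Define the operator $\mathcal Sq=\ip{E[T\Phi q]}{\Phi}$, so that $0\preceq\mathcal S\preceq I$. The ridge formula gives $\Res(q)^2=(q,(I+n\mathcal S)^{-1}q)$. Since $\min(1,1/y)\le2/(1+y)$,
\begin{equation}\label{eq:Q}
0\preceq Q:=\frac1n\sum_{j=0}^{n-1}(I-\mathcal S)^j\preceq2(I+n\mathcal S)^{-1}.
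\end{equation}
Let $R_i=T_i\{Y_i-\hat f(X_i)-\ip{\theta_i}{\Phi(X_i)}\}$ and $z_i=T_i\Phi(X_i)$. The recursion is linear in its responses. Thus $\theta_i=\theta_i'+\theta_i''$ and $R_i=R_i'+R_i''$, where the first parts are driven by $Y_i-f_1(X_i)$ and the second parts by $b(X_i)$.

For the first parts, put $\Sigma=E[z_iz_i^\top]$. If $E[\theta_i'\theta_i'^\top]\preceq I$, then
\[
E[\theta_{i+1}'\theta_{i+1}'^\top]\preceq E(I-z_iz_i^\top)^2+\Sigma\preceq I.
\]
By induction this holds for all $i$, so $E(R_i'^2\mid X_i,T_i)\le2T_i$.

For the second parts, fix $\theta$ and put $r_i=T_ib(X_i)-\ip{\theta}{z_i}$. Expanding the square,
\[
\|\theta_{i+1}''-\theta\|_2^2-\|\theta_i''-\theta\|_2^2\le2R_i''(r_i-R_i'')+R_i''^2/2\le r_i^2-R_i''^2/2.
\]
Summing and minimizing over $\theta$ gives $n^{-1}\sum_iER_i''^2\le2\Res(b)^2\le C$.

These bounds imply $E\|f_1-\tilde f\|^2\le C$. By overlap, the sampling error of \eqref{eq:aipw} is $O(n^{-1/2})$ in mean. Its bias given $\tilde f$ is $(a,f_1-\tilde f)$.

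The functions $d_i=b-\ip{\theta_i}{\Phi}$ satisfy $d_{i+1}=(I-\mathcal S)d_i-m_i$, where $(q,m_i)=[R_i\,\mathcal Sq(X_i)]^\circ$. Here $[\cdot]^\circ$ subtracts the conditional mean given the first $i-1$ observations. Unrolling and averaging,
\[
(a,f_1-\tilde f)=(a,Qb)-\frac1n\sum_{i=1}^n\big[R_i\,(a-a_i)(X_i)\big]^\circ,\qquad a_i=(I-\mathcal S)^{n-i}a.
\]
By \eqref{eq:Q}, $|(a,Qb)|\le2\Res(a)\Res(b)$ and $n^{-1}\sum_i\|a_i\|^2\le2\Res(a)^2$. Now write
\[
R_i(a-a_i)=R_i'(a-a_i)+R_i''a-R_i''a_i.
\]
The first two terms have bounded average second moments. Their centered averages are martingales and are $O(n^{-1/2})$ in mean. For the third, the Cauchy--Schwarz inequality bounds the mean absolute centered average by $2n^{-1}\sum_iE|R_i''a_i(X_i)|\le4\Res(a)\Res(b)$.\hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:upper}:}\quad Condition on part 1 and apply Lemma~\ref{lem:correct}. Both residuals are always bounded by a constant. On $\cO(A)$ with $s>1$,
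\[
b(x)=\sigma'(\hat h)\{\ip{w_1}{x}-\hat h\}+O(|\ip{w_1}{x}-\hat h|^s).
\]
The first term equals $\ip{\theta}{\Phi}$ for some $\|\theta\|_2\le CA$. The pair $(TX,TY+(1-T)\sigma(0))$ satisfies the hypotheses of Lemma~\ref{lem:learn}. Hence
\[
E\Res(b)^2\le CN^\delta\varepsilon_f^{2s}+CA^2/N\le CN^\delta\varepsilon_f^{2s}.
\]
For $s=1$, use $\Res(b)\le\|b\|$ and Lemma~\ref{lem:learn}(a). On $\cP(B)$, the same argument with the $s$-regular link $\expit\circ\,\sigma$ and the expansion of $\pi$ gives $E\Res(a)^2\le CN^\delta\varepsilon_e^{2s}$. The Cauchy--Schwarz inequality completes the proof for each arm.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lb}

A two-point argument with constant $X$ gives the lower bound $cN^{-1/2}$ in every case. It remains to treat claimed rates of larger order. The case $s=2$ follows from this and from Theorem~\ref{thm:stat}(b), whose proof for $2$-regular activations uses only Step 1 below. So let $1\le s<2$, and write $\sigma_s(t)=c_1t+c_2t_+^s$, where $c_1=0$ if $s=1$.

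We divide the covariate space into blocks, and each block into cells. One neuron is \emph{coarse}, with a weak signal in each block. The other is \emph{fine}, with a weak signal in each cell. Moment matching makes the two priors on the coarse neuron differ only through a signed combination of neurons. This combination is correlated with the fine neuron, but no efficient algorithm can predict it from the data.

\medskip
\noindent\textbf{Step 1: A Poisson experiment.}\quad
Let $\lambda$ be a measure of mass at least $2N$ on a finite set of covariate values, and let $|f|,|g|\le1$. Draw treated points $(x,y)$, $y=\pm1$, from a Poisson process with intensity $\lambda(x)\{1+yf(x)\}/2$. Independently draw controls with intensity $\lambda(x)\{1-h(x)\}$, where $h=1-\exp(-g)$. Set $Y(0)=\sigma(0)$, which corresponds to $w_0=0$.

With probability tending to one there are at least $N$ points. Then $N$ of them, chosen at random, form an independent sample from a law with $f_1=f$, $\logit e=g$ and
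\begin{equation}\label{eq:target}
\mu=\frac{2\bar f-\overline{fh}}{2-\bar h}.
\end{equation}
Bars denote averages under normalized $\lambda$. Suppose that under two priors $\mu$ is within $o_P(\Delta)$ of two values at distance $\Delta$. An estimator with risk $o(\Delta)$ along a subsequence then distinguishes the priors, along that subsequence, with advantage tending to one. It therefore suffices to build such priors and show that they are indistinguishable.

Both processes have intensity $\{1+y\psi(\sigma(\cdot))\}\Lambda$, with $\sigma$ evaluated at the relevant pre-activation. For the treated, $\psi(z)=z$ and $\Lambda$ is $\lambda$ times the uniform law on $\{\pm1\}$. For the controls, $\psi(z)=1-\exp(-z)$ and $\Lambda$ is $\lambda$ times a point mass at $y=-1$. The argument below applies whichever neuron is coarse.

\medskip
\noindent\textbf{Step 2: Isolating the nonsmooth term.}\quad
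Fix a small $c>0$. Let $L=\lceil3/c\rceil$, $r=\lceil4/c\rceil$ and $m=\lceil N^c\rceil$. Constants may now depend on $c$, except that $C_s$ depends only on $s$. Choose a set $\mathcal T\subset(0,1]$ of fixed size $2^\ell\ge(L+1)^2$, and identify it with $\{\pm1\}^\ell$. Distinct real powers form a Chebyshev system on $(0,1]$. Hence there is $\omega:\mathcal T\to\mathbb R$ with
\begin{equation}\label{eq:omega}
\avg_t\,\omega(t)t^q=1\{q=s\}\qquad\text{for all }q=i+js,\quad i,j\in\mathbb Z_{\ge0},\ i+j\le L.
\end{equation}

\begin{lemma}\label{lem:extract}
Let $|H|\le r$, $\eta\le2N^{-c}$ and $\eta^2\int d\Lambda\le2N^{-2c}$. Put $q_t=\psi(\sigma_s(t\eta H))$, and let $\Xi_t$ be a Poisson process with intensity $(1+yq_t)\Lambda$. Uniformly over $|D|\le1$,
\begin{align}
\avg_t\,\omega(t)q_t(x)&=c_2\eta^sH_+^s(x)+O(N^{-3}),\label{eq:ex1}\\
\avg_t\,\omega(t)ED(\Xi_t)&=c_2\eta^s\int yH_+^s(x)\,E\{D(\Xi_0+\delta_{x,y})-D(\Xi_0)\}\,d\Lambda+O(N^{-3}).\label{eq:ex2}
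\end{align}
\end{lemma}

\noindent\textbf{Proof:}\quad For $\zeta\in\mathbb C^2$, let $q^\zeta=\psi(\zeta_1c_1\eta H+\zeta_2c_2\eta^sH_+^s)$ and
\[
\mathcal L_\zeta=\exp\Big(-\int yq^\zeta d\Lambda\Big)\prod_{(x,y)\in\Xi_0}\{1+yq^\zeta(x)\}.
\]
The function $F(\zeta)=E[D(\Xi_0)\mathcal L_\zeta]$ is entire, and $F(t,t^s)=ED(\Xi_t)$. If $|\zeta_1|,|\zeta_2|\le N^c$, then $|q^\zeta|\le C\eta N^c$. Consequently $E|\mathcal L_\zeta|^2=\exp(\int|q^\zeta|^2d\Lambda)\le C$.

By Cauchy's estimates, the coefficient of $\zeta_1^i\zeta_2^j$ in $F$ is $O(N^{-c(i+j)})$. Terms with $i+j>L$ contribute $O(N^{-3})$. Among the others, \eqref{eq:omega} retains only $(i,j)=(0,1)$. Indeed, $s$ is not an integer when $s>1$, and $F$ does not depend on $\zeta_1$ when $s=1$. The Mecke formula identifies the retained coefficient with the main term in \eqref{eq:ex2}. The same expansion of $q^\zeta(x)$ proves \eqref{eq:ex1}.\hfill$\square$

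\medskip
\noindent\textbf{Step 3: The fine neuron.}\quad
Fix $0<\gamma_1\le\gamma_2\le1$ and put
\[
K=\lceil N^{\gamma_1}\rceil,\quad J=\lceil N^{\gamma_2-\gamma_1}\rceil,\quad \eta_1=N^{-c}\sqrt{K/N},\quad\eta_2=N^{-c}\sqrt{KJ/N}.
\]
Let $\lambda$ be uniform, with mass $2N$, on the points $x=(k,j,z)\in[K]\times[J]\times[m]^r$. Call $k$ the block and $(k,j)$ the cell. Lemma~\ref{lem:extract} applies to a block with $\eta=\eta_1$ and to a cell with $\eta=\eta_2$. Blocks are generated independently, so we describe one and omit $k$.

Each cell $j$ has $rm$ position bits $u_{j,l,b}$, for $l\in[r]$ and $b\in[m]$. It also has $\ell$ amplitude bits, which encode $t_j\in\mathcal T$. Let $d=2(rm+\ell)$ and draw a secret $S$ uniformly from $\{0,1\}^d\setminus\{0\}$. For each bit index $i$, draw $a_i$ uniformly from $\{0,1\}^d$ and independent signs $\xi_i,\xi_i'$ with mean $\rho$. Set
\[
\chi_i=(-1)^{\ip{a_i}{S}},\qquad u_i'=\chi_i\xi_i,\qquad u_i=u_i'\xi_i'.
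\]
Marginally the $\chi_i$ are independent uniform signs, and so are the $u_i$. The fine pre-activation is
\[
t_j\eta_2G(x),\qquad G(x)=1-\#\{l:u_{j,l,z_l}=-1\}.
\]
Thus $G_+^s(x)$ is the indicator that the $r$ selected bits all equal $1$. For $x,x'$ in the same cell,
\begin{equation}\label{eq:orth}
E\Big[G_+^s(x')\prod_{l=1}^ru_{j,l,z_l}\Big]=2^{-r}1\{x'=x\}.
\end{equation}

A point $x$ reads $R=r+\ell$ distinct bits: its selected position bits and the amplitude bits of its cell. Denote this vector by $u_x$, and define $\chi_x$ likewise. Let $\varphi:\{\pm1\}^R\to\mathbb R$ be the fixed function given by
\[
\varphi(u_x)=\omega(t_j)\prod_{l=1}^ru_{j,l,z_l}.
\]
Write $\hat\varphi_I$ for its Fourier coefficients, so that $\hat\varphi_\emptyset=0$. Define the multilinear polynomial
\[
\varphi^\rho(v)=\sum_{I\subseteq[R]}\rho^{-2|I|}\hat\varphi_I\prod_{l\in I}v_l,\qquad\text{so that }\varphi^\rho(\rho^2u_x)=\varphi(u_x).
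\]

\medskip
\noindent\textbf{Step 4: The coarse neuron.}\quad
We first express a parity through neurons. Let $\vartheta=d^{-2/(2-s)}$, and for integers $n$ put
\[
k_\vartheta(n)=\vartheta^{-s}\{(n+\vartheta)_+^s-2n_+^s+(n-\vartheta)_+^s\}.
\]
This equals $0$ for $n<0$ and $1$ for $n=0$. For $n\ge1$ its absolute value is at most $4\vartheta^{2-s}=4d^{-2}$. The matrix $(k_\vartheta(n-n'))_{0\le n,n'\le d}$ is therefore within $4/d$ of the identity in the $\ell_\infty$ operator norm. Inverting it expresses $(-1)^n$, on $\{0,\ldots,d\}$, as a combination of functions $(n-b)_+^s$ with $b\in[-1,d+1]$. The absolute coefficients sum to at most $d^{C_s}$.

Let $a_I(x)\in\{0,1\}^d$ be the sum modulo $2$ of the vectors $a_i$ at the positions $I$ read by $x$. Each monomial of $\varphi^\rho(\chi_x)$ is $(-1)^{\ip{a_I(x)}{S}}$, with the inner product taken over the integers. Hence
\begin{equation}\label{eq:span}
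\varphi^\rho(\chi_x)=\sum_{\theta=(I,b)}c_\theta\,(H_\theta(x))_+^s,\qquad H_\theta(x)=\frac{\ip{a_I(x)}{S}-b}{d+1}\in[-1,1].
\end{equation}
The coefficients $c_\theta$ are deterministic. Their absolute sum $\Gamma$ satisfies $1\le\Gamma\le Cd^{C_s}$, where the lower bound holds because $\|\varphi^\rho\|_\infty\ge\|\varphi\|_2\ge1$ by \eqref{eq:omega}.

Under prior $\pm$, independently of the bits, draw $\theta$ with probability $|c_\theta|/\Gamma$. Then draw $t\in\mathcal T$ with probability
\[
2^{-\ell}\{1\pm\operatorname{sign}(c_\theta)\omega(t)/\|\omega\|_\infty\}.
\]
These are probabilities because $\avg_t\omega(t)=0$. The coarse pre-activation is $t\eta_1H_\theta(x)$. For every function $F$,
\begin{equation}\label{eq:diff}
E_+F(\theta,t)-E_-F(\theta,t)=\kappa_0\sum_\theta c_\theta\avg_t\,\omega(t)F(\theta,t),\qquad\kappa_0=\frac2{\Gamma\|\omega\|_\infty}\le2.
\end{equation}

\medskip
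\noindent\textbf{Step 5: The covariates.}\quad
We embed $x$ in $\mathbb R^p$ in two parts. The coarse part has separate coordinates for each pair $(k,I)$, and contains $(a_I(x),1)$ in those belonging to the block of $x$. The fine part has separate coordinates for each cell. In the cell of $x$ it contains the one-hot encodings of $z_1,\ldots,z_r$ and a $1$. All other entries are zero. Divide the two parts by powers of two, of order $\sqrt d$ and $1$ respectively, so that $\|X\|_2\le1$. The embedding is injective and depends only on the public vectors $a=(a_i)$.

Both pre-activations are linear in $X$. Their weight vectors have squared norms at most
\[
CKd\eta_1^2\le CN^{2\gamma_1-1-c}\qquad\text{and}\qquad CKJm\eta_2^2\le CN^{2\gamma_2-1-c}.
\]
The norms are thus at most $N^{\gamma_1-1/2}$ and $N^{\gamma_2-1/2}$. The two parts have dimensions $O(N^{\gamma_1+c})$ and $O(N^{\gamma_2+c})$. Both pre-activations tend to zero uniformly, so all boundedness and overlap conditions hold.

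\medskip
\noindent\textbf{Step 6: The priors are indistinguishable.}

\begin{lemma}\label{lem:unpred}
Under Assumption~\ref{a3}, let $D\in[-1,1]$ be computed by a polynomial-size randomized circuit from $a$ and the fine process of one block. Then $E[D\varphi^\rho(\chi_x)]=O(N^{-3})$ for every point $x$ in that block.
\end{lemma}

\noindent\textbf{Proof:}\quad Put $\tilde u_i=\{(1+\rho^2)/\rho\}u_i'-u_i$. A direct calculation gives
\[
E(\xi_i\mid\xi_i\xi_i'=1)=\frac{2\rho}{1+\rho^2},\qquad E(\xi_i\mid\xi_i\xi_i'=-1)=0.
\]
Hence, given $(a,S,u)$, the $\tilde u_i$ are independent with means $\chi_i$, and they are independent of $D$. By multilinearity,
\[
E[D\varphi^\rho(\chi_x)]=E[D\varphi^\rho(\tilde u_x)].
\]
The variable on the right is bounded. It can be simulated from the LPN sample $(a_i,u_i')$, to exponentially small error, by a circuit of size $N^{O(1)}=d^{O(1)}$. Excluding $S=0$ changes the law by at most $2^{-d}$. We may therefore replace the $u_i'$ by independent uniform signs, at a cost of $N^{-\omega(1)}$.

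After this replacement, $u$ is uniform and independent of $a$. Given $(a,u)$, the $\tilde u_i$ are independent with means $\rho^2u_i$. The expectation becomes $E[D\varphi(u_x)]$. Condition on $a$, the other cells, and the position bits of the cell of $x$. Apply \eqref{eq:ex2} to $t_j$, with $H=G$. The expected increment of $D$ in that formula does not depend on those position bits. Averaging over them with \eqref{eq:orth} leaves at most $2\lambda(\{x\})+O(N^{-3})$ in absolute value. Finally, $\lambda(\{x\})\le2Nm^{-r}\le2N^{-3}$.\hfill$\square$

\medskip
The bound is uniform over $x$ and over circuits of a given polynomial size, because a circuit family may use the worst choice for each $d$.

Now let $D\in[0,1]$ be a polynomial-size test of $a$ and both processes in one block. Let $D_{x,y}$ be the increment of $D$ when the coarse process is replaced by a fresh $\Xi_0$ and the point $(x,y)$ is then added. This increment is efficiently computable from $a$ and the fine process. Condition on $(a,S)$ and the fine process, and combine \eqref{eq:diff}, \eqref{eq:ex2} and \eqref{eq:span}. By Lemma~\ref{lem:unpred},
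\[
E_+D-E_-D=\kappa_0c_2\eta_1^s\int y\,E[\varphi^\rho(\chi_x)D_{x,y}]\,d\Lambda+O(N^{-3})=O(N^{-2}).
\]
For a test of the whole sample, switch the blocks from one prior to the other one at a time. The other blocks are independent and can be fixed in the circuit. As $K\le N$, the total advantage is $O(N^{-1})$.

\medskip
\noindent\textbf{Step 7: The effects are separated.}\quad
Let $q_1,q_2$ be the coarse and fine functions $\psi(\sigma_s(\cdot))$, so that $\{q_1,q_2\}=\{f,h\}$. By \eqref{eq:diff}, \eqref{eq:ex1} and \eqref{eq:span}, conditionally on $(a,S,u)$,
\[
E_+q_1(x)-E_-q_1(x)=\kappa_0c_2\eta_1^s\varphi^\rho(\chi_x)+O(N^{-3}).
\]
Given $u$, the $\chi_i$ are independent with means $\rho^2u_i$. So $E\{\varphi^\rho(\chi_x)\mid u\}=\varphi(u_x)$, which has mean zero. By \eqref{eq:ex1} and \eqref{eq:orth},
\[
E[\varphi(u_x)q_2(x)]=2^{-r}c_2\eta_2^s+O(N^{-3}).
\]
Thus the means of $\bar f$ and $\bar h$ differ between the priors by $O(N^{-3})$. The means of $\overline{fh}$ differ by $\Delta+O(N^{-3})$, where
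\[
\Delta=2^{-r}\kappa_0c_2^2(\eta_1\eta_2)^s\ge N^{-s(2-\gamma_1-\gamma_2)/2-C_sc}.
\]
The variables $\bar q_1$ and $\overline{q_1q_2}$ are averages of $K$ independent terms of size $O(\eta_1)$. The variable $\bar q_2$ is an average of $KJ$ independent terms of size $O(\eta_2)$. All three have standard deviation $O(N^{-1/2-c})$. If $s(2-\gamma_1-\gamma_2)<1$ and $c$ is small, this is $o(\Delta)$. By \eqref{eq:target}, $\mu$ then concentrates at two values whose distance is of order $\Delta$. Step 1 gives a risk lower bound of that order.

\medskip
\noindent\textbf{Step 8: Choice of exponents.}\quad
For (a), take $\gamma_1=1/2+\min(\alpha,\beta)$ and $\gamma_2=1/2+\max(\alpha,\beta)$. Make the neuron with the smaller norm bound coarse. Then $N^{-s(2-\gamma_1-\gamma_2)/2}=(\varepsilon_f\varepsilon_e)^s$, and it remains to take $c$ small.

For (b), take $\gamma_1=\gamma-2c$ and $\gamma_2=1$. Make the modeled neuron coarse, and delete the fine coordinates from $X$. The dimension is then at most $N^\gamma$ and the norm is at most $1$. If the outcome is coarse, the conditional law of $Y(1)$ depends only on the retained coordinates. If the propensity is coarse, the same is true of $T$. In either case ignorability, overlap and the ATE are preserved. Deleting coordinates cannot help a test, so (b) follows.\hfill$\square$

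\subsection{Proof of Theorem~\ref{thm:stat}}

\noindent\textbf{(a) Upper bounds.}\quad
It suffices to estimate $\mu=EY(1)$. Extend $\sigma$ by constants, and let
\[
\mathcal F=\{\sigma(\ip{w}{\cdot}):\|w\|_2\le A\},\qquad\mathcal G=\{\expit\sigma(\ip{v}{\cdot}):\|v\|_2\le B\}.
\]
Split the sample in three, with empirical means $\En_1,\En_2,\En_3$. For any fixed bounded function $\zeta$ of an observation, symmetrization and contraction give $E\sup_{f\in\mathcal F}|(\En_k-E)[\zeta f]|\le CA/\sqrt N$. The same holds for $\mathcal G$ and $1/\mathcal G$, with $B$ in place of $A$.

\emph{Outcome model.} Choose weights $W_i\in[0,1/e_0]$ minimizing $\sup_{f\in\mathcal F}|\En_2[(TW-1)f]|$, and put $\hat\mu_F=\En_2[TWY]$. The choice $W=1/e$ shows that the minimum has mean $O(A/\sqrt N)$. The weights do not depend on the outcomes, so $\En_2[TW(Y-f_1)]$ is $O(N^{-1/2})$ in mean. Hence $E|\hat\mu_F-\mu|\le CA/\sqrt N=C\varepsilon_f^2$ on $\cO(A)$.

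\emph{Propensity model.} Fit $\hat e$ on part 1 as in Lemma~\ref{lem:learn}(a). For the units in part 3, choose numbers $|m_i|\le\sup\hat e^{-2}$ minimizing
\[
\sup_{g\in\mathcal G}\big|\En_3[(g-\hat e)m]-\En_2[(g-\hat e)TY/\hat e^2]\big|.
\]
The choice $m=ef_1/\hat e^2$ shows that the minimum has mean $O(B/\sqrt N)$. Put $\hat\mu_G=\En_2[TY/\hat e]-\En_3[(T-\hat e)m]$. The $m_i$ do not use the treatments in part 3, so $\En_3[(T-e)m]$ is $O(N^{-1/2})$ in mean. On $\cP(B)$, it follows that $\hat\mu_G$ is within $O(B/\sqrt N)$ in mean of $\En_2[TY(2\hat e-e)/\hat e^2]$. Given part 1, this average has mean $\mu-E[f_1(e-\hat e)^2/\hat e^2]$. Lemma~\ref{lem:learn}(a) now gives $E|\hat\mu_G-\mu|\le C\varepsilon_e^2$. Using the better of the two estimators proves the first claim.

\emph{Either model.} Let $A=B=1$ and define
\begin{align*}
D_F&=\inf_{f\in\mathcal F}\max\Big\{|\En_2f-\hat\mu_F|,\ \sup_{g\in\mathcal G}|\En_2[T(Y-f)/g]|\Big\},\\
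D_G&=\inf_{g\in\mathcal G}\max\Big\{|\En_2[TY/g]-\hat\mu_G|,\ \sup_{f\in\mathcal F}|\En_2[(T/g-1)f]|\Big\}.
\end{align*}
The identity $TY/g-f=T(Y-f)/g+(T/g-1)f$ gives $|\hat\mu_F-\hat\mu_G|\le2D_F+2D_G$. Output $\hat\mu_F$ if $D_F\le D_G$, and $\hat\mu_G$ otherwise. The output is within $4D_F$ of $\hat\mu_F$ and within $4D_G$ of $\hat\mu_G$. On $\cO(1)$, the choice $f=f_1$ gives $ED_F\le CN^{-1/2}$. On $\cP(1)$, the choice $g=e$ gives $ED_G\le CN^{-1/2}$. This proves the second claim.

\medskip
\noindent\textbf{(b) Lower bounds.}\quad
The term $N^{-1/2}$ is the two-point bound. For $\sigma_s$ with $s<2$, use Section~\ref{sec:lb} with $\gamma_1=\gamma_2=1/2+\min(\alpha,\beta)$ and any $\rho\in(0,1)$. Then $J=1$ and each block has $d/2$ bits. Their vectors $a_i$ are linearly independent over $\mathbb F_2$ except with probability $2^{-d/2}$. The LPN sample is therefore exponentially close to uniform in total variation. Lemma~\ref{lem:unpred} holds for all tests without Assumption~\ref{a3}, and the rest of the proof is unchanged.

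For a $2$-regular $\sigma$, we may assume $\alpha+\beta>1/2$. We match moments of the cell probabilities, as in \citet{zbhk24}. Let $X$ range over $M=\lceil N^{1+c}\rceil$ coordinate vectors, and let $L=\lceil3/c\rceil$. Give each point an independent parameter $(t,a,b)\in[L]\times\{0,1\}^2$. In the experiment of Step 1, that point has
\[
\lambda=2Nt/M,\qquad f=\sigma(aA/\sqrt M),\qquad g=\sigma(bB/\sqrt M).
\]
These laws belong to $\cO(A)\cap\cP(B)$. By the Vandermonde determinant, there is $\nu:[L]\to[-1,1]$ with $\sum_t\nu(t)t>0$ and $\sum_t\nu(t)t^j=0$ for $2\le j\le L$. Let the two priors be proportional to $1\pm\nu(t)(-1)^{a+b}$.

The probability of any event at one point is a power series in $tN/M$ with uniformly bounded coefficients. Its terms of degree $0$ and $1$ are sums of a function of $a$ and a function of $b$, so they cancel between the priors. The terms of degrees $2$ to $L$ cancel by the choice of $\nu$. The total variation distance between the full experiments is therefore $O(MN^{-c(L+1)})=o(1)$.

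Finally, $\mu$ is the ratio of the averages of $t\{1+\exp(-g)\}f$ and $t\{1+\exp(-g)\}$ over the $M$ points. The denominator has the same mean under both priors. Since $\sigma'\ge\kappa$, the means of the numerator differ by an amount of order $AB/M$. Both averages have standard deviation $O(M^{-1/2})$, which is $o(AB/M)$ for small $c$. The risk is thus at least of order $N^{-c}AB/N=N^{-c}(\varepsilon_f\varepsilon_e)^2$.\hfill$\square$

\end{document}
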